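# Variable selection under a misspecified link without the linearity condition: sharp bounds for sub-Gaussian designs and most sign patterns

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A regression fitted with the wrong link is known to identify the right variables if the covariates satisfy a linearity condition, which essentially requires elliptical symmetry. We determine how much is lost without this condition. The covariates may have any sub-Gaussian distribution with a well-conditioned covariance matrix. The truth is a smooth single-index model, and the fitted model is a canonical generalized linear model or, under independent censoring, the Cox model. Let $\delta$ be the larger of the largest normalized true coefficient and the standard deviation of a weighted sum of squared covariates. If $\delta$ is small, then for most choices of the signs of the true coefficients, the least false parameter is within Euclidean distance of order $\delta$ of a multiple of the true parameter. This order is sharp and does not involve the number of covariates.

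Suppose that the multiple is nonzero, that there are $s$ effects of comparable size, and that $\delta$ is of order $s^{-1/2}$, which is then automatic for binary covariates. Misspecification then misplaces a number of variables that is bounded in probability as the dimensions grow. Under further conditions on third moments, covariances, sample size and tuning, the adaptive lasso recovers every sign.

*Some key words:* Adaptive lasso; Cox model; Least false parameter; Linearity condition; Link misspecification; Selection consistency; Sub-Gaussian design.

## 1. INTRODUCTION

Penalized logistic and Cox regressions are routinely used to select variables when there is little reason to trust the fitted link. Lu et al. (2012) proved that, with a fixed number $p$ of covariates, the adaptive lasso of Zou (2006) consistently selects the nonzero components of the least false parameter $\beta^*$, the limit of the unpenalized estimator. To connect $\beta^*$ with the true parameter $\beta_0$, they used results of Li & Duan (1989) and Kosorok et al. (2004), by which the two are proportional if $E(X\mid\beta_0'X)$ is linear. Requiring this for every $\beta_0$ amounts to elliptical symmetry (Eaton, 1986), and so excludes categorical and skewed covariates.

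Lu et al. (2012) left two questions. They observed good selection in some designs that violate the linearity condition, and had no theory for this. They also asked whether, when $p$ grows, the least false parameter remains well defined and sparse, and whether it still points to the true variables.

We answer these questions for models with many effects, none of which dominates. The support and magnitudes of $\beta_0$ are fixed, and we ask what happens for most choices of its signs. The index $\beta_0'X$ has variance of order one, so the misspecification does not vanish. Our main result, Theorem 1, applies to any well-conditioned sub-Gaussian design and smooth links. If the squared covariates have a covariance matrix of bounded norm, it says that *the bias of all $p$ coefficients together, in Euclidean norm, is at most of the order of the largest single true coefficient*. With effects of comparable size and a nonzero limiting slope, only a bounded number of variables can then be misplaced. Theorem 2 transfers this to the lasso and gives conditions for exact selection by the adaptive lasso. Theorem 3 treats the Cox model under independent censoring. Examples show that the bound is attained and that errors do occur without further conditions.

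Earlier work falls into two groups. The first imposes structure on the design. Plan & Vershynin (2016) and Neykov et al. (2016) assume Gaussian covariates. The support inclusion results of Bühlmann & van de Geer (2015) and Kong et al. (2018) assume Gaussian covariates or a conditional mean restriction. Ai et al. (2014) obtain approximate proportionality, with an error governed by the largest coefficient, for independent covariates. Erdogdu et al. (2016) obtain a maximum-norm error of order $1/p$ for well-spread coefficients when the whitened covariates are independent.

The second group, which is closest in spirit, begins with Hall & Li (1993). They showed that the linearity condition holds approximately for most directions on a high-dimensional sphere; see also Leeb (2013). These results control the whole conditional mean, which is more than we need. However, the explicit version of Steinberger & Leeb (2018) requires a density and nearly Gaussian moments of Gram matrices, and its bounds decay more slowly than $p^{-1/6}$. Variable selection requires accuracy on the scale of one coefficient.

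Our proof borrows from Bobkov et al. (2020) the idea of applying a second-order Poincaré inequality in the coefficients. They assume that $\operatorname{var}(X'AX)\le C\|A\|_F^2$ for all matrices $A$. This can fail badly for sub-Gaussian designs, and we replace it by a bound on third moments that holds for all of them. The use of random signs to describe typical behaviour of the lasso follows Candès & Plan (2009), who also randomize the support.

## 2. MISSPECIFIED GENERALIZED LINEAR MODELS

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector or the maximum absolute row sum of a matrix. Dots denote derivatives, and $Z$ is a standard normal variable.

Since the true link is unrestricted in scale, we take $|\beta_0|=1$. Write $\beta_{0k}=\varepsilon_ka_k$, with $a_k\ge0$ and $\varepsilon_k=\pm1$. The support is $\mathcal A=\{k:a_k>0\}$, its size is $s$, and $a_{\min}=\min_{k\in\mathcal A}a_k$. The magnitudes and the distribution of $X$ are held fixed while $\varepsilon$ ranges over $\{-1,1\}^p$. Define
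$$
U=\beta_0'X,\qquad V=(a_1X_1,\dots,a_pX_p)',\qquad Q=|V|^2,
$$
$$
\delta=\max\big\{\max_ka_k,\ \operatorname{var}(Q)^{1/2}\big\},\qquad
\omega=\max_j\big\{\|E(X_jXV')\|_F+\delta^{-1}|E(X_jQ)|\big\}.
$$
Neither $\delta$ nor $\omega$ depends on the signs. Concentration of $Q$ is a weighted form of the condition of Diaconis & Freedman (1984). The quantity $\omega$ measures third moments and is needed only for exact selection.

The fitted model is an exponential family with cumulant function $\psi$ and canonical parameter $\mu+\beta'X$. Its negative loglikelihood is
$$
L_n(\mu,\beta)=n^{-1}\sum_{i=1}^n\{\psi(\mu+\beta'X_i)-Y_i(\mu+\beta'X_i)\}.
$$
The least false parameter $\beta^*$ is the slope part of the minimizer of $L=E(L_n)$. Fix a constant $K\ge1$.

*Condition 1.* The covariates have zero means and unit variances. Their covariance matrix $\Sigma$ has eigenvalues at least $1/K$, and $E\exp\{(u'X)^2/K^2\}\le2$ whenever $|u|=1$.

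*Condition 2.* We have $\ddot\psi>0$, and the derivatives of $\psi$ of orders three to seven are bounded in absolute value by $K\ddot\psi$.

*Condition 3.* We have $E(Y\mid X)=m(U)$ and $E(Y^4\mid X)\le Ke^{K|U|}$. The function $m$ takes values in the range of $\dot\psi$, and it and its first six derivatives are bounded in absolute value by $Ke^{K|u|}$.

Condition 2 covers least squares, logistic and Poisson fits. Let $(\mu_0,\alpha)$ be the least false parameter for a single standard normal covariate, that is, the minimizer of
$$
E\{\psi(\mu_0+\alpha Z)-m(Z)(\mu_0+\alpha Z)\}.
$$
This function is strictly convex, and the range condition makes it tend to infinity along every ray, so the minimizer exists. Gaussian integration by parts gives $\alpha E\ddot\psi(\mu_0+\alpha Z)=E\{Zm(Z)\}$. Hence $\alpha\ne0$ whenever $m$ is monotone and nonconstant.

Throughout, $c$ and $C$ are positive constants that depend only on $K$, $\psi$ and $m$. They do not otherwise depend on $p$, the magnitudes or the distribution of $X$. All proofs are in the Appendix.

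**THEOREM 1.** *Assume Conditions 1–3.*

*(i) Let $2\le q\le c\delta^{-2}$. For all but a fraction $e^{-q}$ of the sign patterns, $\beta^*$ exists, is unique and satisfies*
$$
|\beta^*-\alpha\beta_0|\le C\delta q^{1/2}.
$$

*(ii) If $\delta^2\log p\le c$, then for all but a fraction $1/p$ of the sign patterns,*
$$
\|\Sigma(\beta^*-\alpha\beta_0)\|_\infty\le C\delta(\log p)^{1/2}\{\omega+\delta(\log p)^{1/2}\}.
$$

For $\alpha\neq0$, let $N(\beta)$ be the number of $j$ with $|\beta_j-\alpha\beta_{0j}|\ge|\alpha|a_{\min}/2$. We call these variables misplaced. Thresholding $\beta$ at $|\alpha|a_{\min}/2$ reproduces the sign of $\alpha\beta_{0j}$, including zero, at every other coordinate.

*Condition 4.* We have $\alpha\ne0$, $a_{\min}\ge s^{-1/2}/K$ and $\delta\le Ks^{-1/2}$.

The variance of $Q$ is at most $\max_k a_k^2$ times the largest eigenvalue of the covariance matrix of $(X_k^2)_{k\in\mathcal A}$. Thus the bound on $\delta$ holds if that eigenvalue is bounded and the effects have comparable sizes. Since $N(\beta)\le4|\beta-\alpha\beta_0|^2/(\alpha a_{\min})^2$, Theorem 1 gives the following.

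**COROLLARY 1.** *Assume Conditions 1–3 and $\alpha\ne0$, and let $2\le q\le c\delta^{-2}$. For all but a fraction $e^{-q}$ of the sign patterns, $N(\beta^*)\le Cq\delta^2/a_{\min}^2$. Under Condition 4 this gives $N(\beta^*)\le Cq$, with no dependence on $s$ or $p$.*

We turn to estimation. The lasso $\tilde\beta$ and the adaptive lasso $\hat\beta$ minimize, respectively,
$$
L_n+\lambda_0\sum_{j=1}^p|\beta_j|,\qquad L_n+\lambda_1\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|\beta_j|.
$$
Here $\gamma>0$ is fixed, the intercept is unpenalized, and $\hat\beta_j=0$ if $\tilde\beta_j=0$. As $n\to\infty$, the dimension, the magnitudes and the distribution of $X$ may change, while $K$, $\psi$ and $m$ are fixed. Probabilities refer to uniformly distributed signs followed by the sample. Put
$$
\Lambda=\log(np),\qquad r=\delta+s^{1/2}\lambda_0,\qquad \zeta=s^{1/2}r\Lambda^{1/2}(\omega+r\Lambda^{1/2}).
$$

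*Condition 5.* The norms $\|\Sigma\|_\infty$, $\|\Sigma^{-1}\|_\infty$ and $\|(\Sigma_{\mathcal A\mathcal A})^{-1}\|_\infty$ are at most $K$.

**THEOREM 2.** *Assume Conditions 1–3, $\Lambda^5=O(n)$, $\lambda_0(n/\Lambda)^{1/2}\to\infty$ and $r\to0$.*

*(i) We have $|\tilde\beta-\alpha\beta_0|=O_p(s^{1/2}\lambda_0+\delta)$. If Condition 4 holds and $\lambda_0=O(1/s)$, then $N(\tilde\beta)=O_p(1)$.*

*(ii) Assume also Conditions 4–5, $\lambda_1s^{\gamma/2}\le\lambda_0$ and $\zeta^{1+\gamma}=o(\lambda_1s^{(1+\gamma)/2})$. Then*
$$
\operatorname{pr}\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\alpha\beta_0)\}\to1.
$$

In part (i), $s^{1/2}\lambda_0$ is the usual error of a correctly specified lasso, and $\delta$ is the additional cost of misspecification.

To illustrate part (ii), suppose that $s\to\infty$, $\Lambda=s^{o(1)}$ and $n/(s^2\Lambda)\to\infty$, and take $\lambda_0=1/s$ and $\lambda_1=s^{-1-\gamma/2}$. If $\omega=O(s^{-1/2})$, the rate requirements hold for every $\gamma>0$. If $\omega=O(s^{-b})$ with $0<b<1/2$, they hold for $\gamma>1/(2b)-1$. In both cases $p$ may be much larger than $n$.

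## 3. THE MISSPECIFIED COX MODEL

Let $T$ be a failure time and $T_c$ a censoring time. We observe $X$, $Y=\min(T,T_c)$ and $\Delta=I(T\le T_c)$. The negative log partial likelihood and its limit are
$$
L_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i\Big[\beta'X_i-\log\Big\{\frac1n\sum_{k=1}^nI(Y_k\ge Y_i)e^{\beta'X_k}\Big\}\Big],
$$
$$
L(\beta)=-E(\Delta\beta'X)+\int_0^\tau\log E\{I(Y\ge t)e^{\beta'X}\}\,d\operatorname{pr}(Y\le t,\Delta=1).
$$
Define $\beta^*$, $\tilde\beta$ and $\hat\beta$ from these functions as in §2.

*Condition 6.* The censoring time is independent of $(T,X)$. For some $\tau<\infty$, $T_c\le\tau$ and $\operatorname{pr}(T_c=\tau)>0$.

*Condition 7.* For $t\le\tau$, $\operatorname{pr}(T>t\mid X)=S_0(t,U)$, where $S_0(t,u)=1-\int_0^tf_0(v,u)\,dv$ and $0<S_0(\tau,u)<1$ for all $u$. The density $f_0$ and its first six derivatives in $u$ are bounded in absolute value by $Ke^{K|u|}$.

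Condition 7 holds for every proportional hazards frailty model whose positive frailty has finite mean and whose baseline hazard is bounded, with positive integral, on $[0,\tau]$. This follows by differentiation, because $x^ke^{-x}$ is bounded on $x\ge0$. No shape restriction on the Laplace transform of the frailty is needed.

Let $\alpha$ minimize $L$ in the model with the single covariate $X=U=Z$. To describe it, put
$$
\phi_t(u)=\operatorname{pr}(T_c\ge t)f_0(t,u),\qquad \kappa_t(u)=\operatorname{pr}(T_c\ge t)S_0(t,u)e^{\alpha u},
$$
$$
\nu(t)=\frac{E\phi_t(Z)}{E\kappa_t(Z)},\qquad h(u)=\int_0^\tau\{\phi_t(u)-\nu(t)\kappa_t(u)\}\,dt.\tag{1}
$$
As a function of $\alpha$, the derivative of the criterion is $-E\{Zh(Z)\}$. It increases strictly from $-\infty$ to $\infty$, since the tilted means $E\{Z\kappa_t(Z)\}/E\kappa_t(Z)$ do. Thus $\alpha$ exists and is unique.

If $S_0(t,u)$ is nonincreasing in $u$ and $S_0(\tau,\cdot)$ is not constant, then the function (1) computed at $\alpha=0$ is nondecreasing and nonconstant. Hence $\alpha>0$ in that case, which includes the frailty models.

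**THEOREM 3.** *Theorems 1 and 2 and Corollary 1 hold for the Cox fit, with Conditions 6–7 in place of Conditions 2–3. The constants depend only on $K$, $S_0$ and the censoring distribution, which are held fixed.*

## 4. EXAMPLES

### 4.1. Designs covered by the theory

Condition 1 requires neither a density nor independence. Its tail bound is preserved by arbitrary mixtures, so latent classes with different dependence structures are allowed. Null covariates may be nonlinear functions of active ones.

A standardized binary covariate satisfies $X_k^2=1+E(X_k^3)X_k$. If the active covariates are binary, Condition 1 therefore gives $\operatorname{var}(Q)\le C\sum_ka_k^4$, and so $\delta\le C\max_ka_k$. For effects of comparable size, the bounded number of errors in Corollary 1 then needs no assumption on the design beyond Condition 1.

If $X$ and $-X$ have the same distribution, then $\omega=0$. Thus, under the other conditions of Theorem 2, central symmetry can take the place of elliptical symmetry.

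If the covariates form a $k_0$-dependent sequence for a fixed $k_0$, then $E(X_jX_kX_l)=0$ unless $k$ and $l$ are within $2k_0$ of $j$. Both $\delta$ and $\omega$ are then $O(\max_ka_k)$, even with skewed or categorical covariates.

### 4.2. Sharpness

In the following examples we fit least squares when $m(u)=e^u$, as in the first simulation scenario of Lu et al. (2012). We take $a_k=s^{-1/2}$ for $k\le s$ and $a_k=0$ otherwise. Each design has $\Sigma=I$, so that $\beta^*=E(Xe^U)$ and $\alpha=e^{1/2}$.

*Example 1.* Let $\xi$ be a uniform sign, independent of standard normal vectors $G\in\mathbb R^s$ and $G_1\in\mathbb R^k$, which are also independent. For $0<\rho\le1$, take the active covariates to be $(1+\rho\xi)^{1/2}G$ and the null covariates to be $k^{-1/2}\xi\mathbf 1+(I-k^{-1}\mathbf 1\mathbf 1')G_1$. Condition 1 holds with an absolute constant, and $\operatorname{var}(Q)=\rho^2+2(1+\rho^2)/s$. Conditioning on $\xi$ gives
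$$
\beta^*_j=e^{1/2}\{\cosh(\rho/2)+\rho\sinh(\rho/2)\}\beta_{0j}\quad(j\le s),\qquad
\beta_j^*=e^{1/2}k^{-1/2}\sinh(\rho/2)\quad(j>s).
$$
Let $1\le k\le s/16$ and $\rho=4(k/s)^{1/2}$, so that $16k\le s\delta^2\le20k$. For every sign pattern, $\beta^*$ is at distance at least $\delta/2$ from every multiple of $\beta_0$. Moreover, each of the $k$ null coefficients exceeds every active coefficient in absolute value.

The orders $\delta$ in Theorem 1(i) and $\delta^2/a_{\min}^2$ in Corollary 1 are therefore attained throughout the range from $\delta\asymp s^{-1/2}$ to $\delta\asymp1$. For fixed $k$, Conditions 1–5 hold, yet no threshold applied to $\beta^*$ gives the true model.

*Example 2.* Let $s$ be even, and let $\xi,X_1,X_3,\dots,X_{s-1}$ be independent uniform signs. Put $X_{2k}=\xi X_{2k-1}$ and $X_{s+1}=\xi$. Condition 1 holds, $Q=1$ and $\delta=s^{-1/2}$. The correlation condition of Bobkov et al. (2020) fails, since $\operatorname{var}(\sum_kX_{2k-1}X_{2k})=s^2/4$. If $n_\pm$ is the number of pairs with $\varepsilon_{2k-1}\varepsilon_{2k}=\pm1$, then
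$$
\beta^*_{s+1}=\tfrac12\{\cosh(2s^{-1/2})^{n_+}-\cosh(2s^{-1/2})^{n_-}\}.
$$
For random signs, $s^{1/2}\beta^*_{s+1}$ converges in distribution to a centred normal variable with variance $e/2$. Hence the term $\max_ka_k$ in $\delta$ and the factor $q^{1/2}$ are both needed. If all the signs are positive, $\beta_{s+1}^*\to(e-1)/2$, so some sign patterns must be excluded.

*Example 3.* Let the active covariates be independent standard normal variables, and let the null covariates be all the products $X_kX_l$ with $k<l\le s$. Unit linear combinations have uniformly exponential tails, and $\delta^2=2/s$. The coefficient of $X_kX_l$ is $e^{1/2}\beta_{0k}\beta_{0l}$, and the squares of these coefficients sum to $e(1-1/s)/2$. Thus Theorem 1(i) fails if sub-Gaussian tails are weakened to exponential tails.

## 5. REMARKS

In Lu et al. (2012), selection is consistent because $\beta^*$ has the same zeros as $\beta_0$. Here $\beta^*$ need have no zeros at all. Example 1 with $\rho=1/s$ has $\omega=O(s^{-1/2})$ and is covered by Theorem 2(ii), although every component of $\beta^*$ is nonzero. The penalty supplies the zeros, so the tuning parameter must dominate the bias as well as the sampling error. Under Theorem 2(ii), refitting the selected model gives the oracle fit with probability tending to one. We have not studied its limiting distribution.

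The results require $\delta$ to be below a constant, so they do not cover models with a few dominant effects, such as the three-variable simulations of Lu et al. (2012). They also do not cover discontinuous links or covariate-dependent censoring. Example 1 shows that some restriction beyond Conditions 1–5 is needed for $\beta^*$ to rank the variables correctly, but we do not claim that our rate condition on $\omega$, or our sample size, is necessary.

## APPENDIX

The expectation $E$ is taken with the signs fixed, and $E_\varepsilon$ averages over uniform signs. For a scalar or vector function $J$ of the signs, put $\|J\|_{(q)}=(E_\varepsilon|J|^q)^{1/q}$. We may assume that $\delta\le c$. We have $E(Q)=1$ and $\delta\ge s^{-1/2}\ge p^{-1/2}$.

By Condition 1, every fixed moment of $X_k$, $e^{|V_k|}$ and $e^{|U|}$ is bounded. Also, for any random variable $\xi$,
$$
|E(X\xi)|\le C\|\xi\|_{L^{4/3}},\qquad E(e^{xQ})\le e^{Cx}\quad(0\le x\le c\delta^{-2}).\tag{A1}
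$$
The first bound is Hölder's inequality applied to each $u'X$. For the second, an independent standard normal vector $G$ gives $Ee^{xQ}=E\exp\{(2x)^{1/2}G'V\}\le E\exp(Cx\sum_ka_k^2G_k^2)$.

The proof of the first lemma uses mutual information to control dependence, as in Russo & Zou (2016). It also uses matrix product estimates familiar from proofs of the noncommutative Khintchine inequality (Buchholz, 2001).

**LEMMA A1.** *Let $\xi_1,\xi_2,\xi_3$ be arbitrarily dependent finite-dimensional random vectors with $E\exp\{(u'\xi_i)^2\}\le2$ for all unit $u$. If $\xi_2$ and $\xi_3$ have dimension at most $d$, then for every random variable $W$,*
$$
\|E(W\,\xi_1\otimes\xi_2\otimes\xi_3)\|_F\le Cd^{1/2}\|W\|_{L^2},
$$
*where $C$ is an absolute constant.*

*Proof.* Call $\xi$ 1-sub-Gaussian if $Ee^{u'\xi}\le e^{|u|^2/2}$ for all $u$. Such a vector is centred and has covariance at most $I$. The property is preserved by orthogonal projections and conditional expectations.

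Let $\xi$ be 1-sub-Gaussian, let $\eta$ be any square integrable vector, and put $\eta_\sigma=\eta+\sigma G$, with $G$ standard normal and independent of $(\xi,\eta)$. The mutual information of $\xi$ and $\eta_\sigma$ is at most $E|\eta|^2/(2\sigma^2)$. If $\xi^\dagger$ is an independent copy of $\xi$, the Donsker–Varadhan inequality gives
$$
E\varphi(\xi,\eta_\sigma)\le E|\eta|^2/(2\sigma^2)+E\log E\{e^{\varphi(\xi^\dagger,\eta_\sigma)}\mid\eta_\sigma\}.
$$
Taking $\varphi(x,y)=x'E(\xi\mid\eta_\sigma=y)$, we obtain
$$
E|E(\xi\mid\eta_\sigma)|^2\le\sigma^{-2}E|\eta|^2.\tag{A2}
$$
For a fixed matrix with $0\preceq F\preceq I$, Gaussian integration gives $Ee^{\xi'F\xi/4}\le\det(I-F/2)^{-1/2}\le e^{\operatorname{tr}F/2}$. Hence, for any function $F$ with values in these matrices,
$$
E\{\xi'F(\eta_\sigma)\xi\}\le2E\operatorname{tr}F(\eta_\sigma)+2\sigma^{-2}E|\eta|^2.\tag{A3}
$$

*Step 1.* Let $A_j$ be symmetric matrices with $\sum_jA_j^2\preceq I$ and $\sum_j\|A_j\|_F^2\le d$, and put $A(x)=\sum_jx_jA_j$. Let $\xi$ and $\eta$ be 1-sub-Gaussian, with $E|\xi|^2\le d$ and $E|\eta|^2\le d$. We show that
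$$
E\{\xi'A(\eta)\xi\}\le Cd.\tag{A4}
$$

By Duhamel's formula, $\sum_{j,k}\partial_j^2\partial_k^2e^{iA(x)}$ is an average of matrices of the form
$$
\sum_{j,k}O_0A_{\bullet}O_1A_{\bullet}O_2A_{\bullet}O_3A_{\bullet}O_4.
$$
Here the $O_i$ are unitary and do not depend on $j,k$, and the subscripts follow one of the patterns $jjkk$, $jkkj$, $jkjk$. Each such sum has operator norm at most one. To see this, use
$$
\Big\|\sum_\iota P_\iota R_\iota\Big\|\le\Big\|\sum_\iota P_\iota P_\iota^*\Big\|^{1/2}\Big\|\sum_\iota R_\iota^*R_\iota\Big\|^{1/2}.
$$
For the first pattern, apply it to the sums over $j$ and $k$ separately. For the other two, take $\iota=(j,k)$ and split the product at $O_2$.

For $0<t\le1$, put $\Psi(y)=E[\sin^4\{tA(\eta+y^{1/2}G)\}\mid\eta]$. The function $\sin^4x$ is a linear combination of $1$, $e^{\pm2ix}$ and $e^{\pm4ix}$. The heat equation and the preceding bound therefore give $\|\ddot\Psi(y)\|\le Ct^4$. Thus $\Psi(0)-2\Psi(\sigma^2)+\Psi(2\sigma^2)$ has norm at most $C(t\sigma)^4$. As $\Psi\succeq0$,
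$$
\sin^4\{tA(\eta)\}\preceq2\Psi(\sigma^2)+C(t\sigma)^4I.
$$

The map $B\mapsto\sin^2B$ on symmetric matrices is 1-Lipschitz in Frobenius norm, so
$$
\operatorname{tr}\sin^4\{tA(\eta_\sigma)\}\le2t^2\|A(\eta)\|_F^2+2(t\sigma)^4\operatorname{tr}A(G)^4.
$$
Here $E\|A(\eta)\|_F^2\le d$. Since $\operatorname{tr}(A_jA_kA_jA_k)\le\operatorname{tr}(A_j^2A_k^2)$, we also have $E\operatorname{tr}A(G)^4\le3\operatorname{tr}(\sum_jA_j^2)^2\le3d$. Applying (A3) with $\sigma=t^{-2/3}$ gives
$$
E[\xi'\sin^4\{tA(\eta)\}\xi]\le Cd\{t^2+(t\sigma)^4+\sigma^{-2}\}\le Cdt^{4/3}.
$$
For $t>1$ the left side is at most $d$. Since $x\le|x|=C\int_0^\infty t^{-2}\sin^4(tx)\,dt$, integration proves (A4).

*Step 2.* Let $\Gamma(d)$ be the supremum of $\|E(\xi_1\otimes\xi_2\otimes\xi_3)\|_F$ over 1-sub-Gaussian triples in which two vectors, say $\xi_2$ and $\xi_3$, have dimension at most $d$. For $d<1$, $\Gamma(d)=0$.

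Given such a triple, replace $\xi_i$ by $(\xi_i+G_i)/\sqrt2$ for $i=2,3$, using independent standard normal vectors $G_i$. Then replace $\xi_1$ by its conditional expectation given these two new vectors. The moment tensor is halved. The new vectors are 1-sub-Gaussian and, by (A2), all have mean squared norm at most $2d$. Let $\theta$ be the norm of the new tensor; we may assume $\theta>0$.

For each of the three modes, contracting the tensor with itself over the other two modes gives a positive semidefinite matrix with trace $\theta^2$. Call the span of its eigenvectors with eigenvalue above $\theta_1^2=64\theta^2/d$ the large subspace, and its orthogonal complement the small subspace. The large subspace has dimension at most $d/64$. The tensor splits into eight orthogonal blocks, each the moment tensor of three projected vectors. The four blocks with at least two large modes have norm at most $\Gamma(d/64)$.

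Each remaining block has two small modes. Its slices $B_j$ along the third mode satisfy $\sum_jB_jB_j'\preceq\theta_1^2I$ and $\sum_jB_j'B_j\preceq\theta_1^2I$. Put
$$
A_j=\theta_1^{-1}\begin{pmatrix}0&B_j\\B_j'&0\end{pmatrix}.
$$
Let $\eta$ be the projected vector in the third mode. Let $\xi$ be the other two projected vectors, stacked and divided by $\sqrt2$; it is 1-sub-Gaussian by the Cauchy–Schwarz inequality. Step 1 applies with $2d$ in place of $d$ and gives
$$
\theta_1^{-1}\sum_j\|B_j\|_F^2=E\{\xi'A(\eta)\xi\}\le Cd.
$$
Adding the blocks, $\theta^2\le4\Gamma(d/64)^2+C\theta d^{1/2}$. Hence $\Gamma(d)\le4\Gamma(d/64)+Cd^{1/2}$, and iteration gives $\Gamma(d)\le Cd^{1/2}$.

*Step 3.* Return to the vectors in the statement, and let $\mathcal E$ be an event of probability $\pi>0$. Given $\mathcal E$, Jensen's inequality shows that their sub-Gaussian norms are at most $\{\log_2(2/\pi)\}^{1/2}$. Multiply them by $\varsigma_1$, $\varsigma_2$ and $\varsigma_1\varsigma_2$, where $\varsigma_1,\varsigma_2$ are independent uniform signs. This centres each vector and leaves the tensor unchanged. Step 2 gives
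$$
\|E(I_{\mathcal E}\,\xi_1\otimes\xi_2\otimes\xi_3)\|_F\le Cd^{1/2}\pi\{\log(2/\pi)\}^{3/2}\le Cd^{1/2}\pi^{2/3}.
$$
Finally, normalize $\|W\|_{L^2}=1$ and write $W=\int_0^\infty\{I(W>x)-I(W<-x)\}\,dx$. The result follows from Chebyshev's inequality, since $\min(1,x^{-4/3})$ is integrable. $\square$

We need a weighted version. Let $\Xi$ be either $1$ or $X$, and let $n_x$ be the number of $k$ with $a_k^2>x$. We have $a_k^2=\int_0^{\delta^2}I(a_k^2>x)\,dx$ and $\int_0^{\delta^2}n_x\,dx=1$. Applying Lemma A1 to the corresponding subvectors of $X$,
$$
\sum_{k,l}|E(W\Xi V_kV_l)|^2\le C\|W\|_{L^2}^2\int_0^{\delta^2}\!\!\int_0^{\delta^2}(n_x+n_y)\,dx\,dy\le C\delta^2\|W\|_{L^2}^2.\tag{A5}
$$

For a function $J$ of the signs, let $J^{(k)}$ be its value after reversing $\varepsilon_k$, and put $D_kJ=\varepsilon_k(J-J^{(k)})/2$. For scalar $J$ and $q\ge2$, Theorem 2 of Boucheron et al. (2005) gives
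$$
\|(J-E_\varepsilon J)_+\|_{(q)}\le Cq^{1/2}\Big\|\Big\{\sum_k(J-J^{(k)})_+^2\Big\}^{1/2}\Big\|_{(q)}.\tag{A6}
$$

**LEMMA A2.** *Let $W$ be $1$ or a product of at most three coordinates of $X$. Suppose that $f$ and its first four derivatives are bounded in absolute value by $Ce^{C|u|}$. Then, for $q\ge2$,*
$$
\|E\{Wf(U)\}-Ef(Z)E(W)\|_{(q)}\le C\delta q^{1/2},\tag{A7}
$$
$$
\|E\{WXf(U)\}-Ef(Z)E(WX)\|_{(q)}\le|E\dot f(Z)|\,\|E(WXV')\|_F+C\delta q^{1/2}.\tag{A8}
$$

*Proof.* Subtract a constant so that $Ef(Z)=0$. Put $F=E\{W\Xi f(U)\}$, where $\Xi$ is $1$ or $X$. Since $U=\varepsilon'V$, Taylor's theorem gives, for $k\ne l$,
$$
D_kf(U)=V_k\dot f(U)+a_k^2R_k,\qquad D_kD_lf(U)=V_kV_l\ddot f(U)+a_ka_l\delta R_{kl}.\tag{A9}
$$
Every fixed moment of the remainders is bounded, uniformly in the indices and signs.

For a unit vector $v$, (A1) and (A9) give
$$
\sum_k(v'D_kF)^2\le2\delta^2|E\{XW(v'\Xi)\dot f(U)\}|^2+C\sum_ka_k^4\le C\delta^2.
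$$
Taking $v=F/|F|$ shows that $\sum_k(|F|-|F^{(k)}|)_+^2\le C\delta^2$. By (A6), $\|F\|_{(q)}\le\|F\|_{(2)}+C\delta q^{1/2}$.

The linear function $uE\dot f(Z)$ contributes at most $|E\dot f(Z)|\,\|E(W\Xi V')\|_F$ to $\|F\|_{(2)}$. When $\Xi=1$ this is at most $C\delta$, by (A1). It remains to prove $\|F\|_{(2)}\le C\delta$ when $Ef(Z)=E\dot f(Z)=0$. Expanding $F$ in the orthonormal basis of products of signs shows that
$$
E_\varepsilon|F|^2\le|E_\varepsilon F|^2+\sum_k|E_\varepsilon D_kF|^2+\sum_{k<l}E_\varepsilon|D_kD_lF|^2.
$$
The last sum is at most $C\delta^2$, by (A9), (A1) and (A5) with weight $W\ddot f(U)$.

For the other terms, fix $X$ and replace the signs one at a time by standard normal variables, whose first three moments are the same. If the $i$th derivative of a function $\varphi$ is bounded by $Ce^{C|u|}$, where $i$ is 3 or 4, this gives
$$
|E_\varepsilon\varphi(U)-\Phi_\varphi(Q)|\le Ce^{CQ}\sum_k|V_k|^i,\qquad \Phi_\varphi(x)=E\varphi(x^{1/2}Z).\tag{A10}
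$$
We have $\dot\Phi_\varphi=\Phi_{\ddot\varphi}/2$ and $\Phi_f(1)=\Phi_{\dot f}(1)=0$. Therefore
$$
|E_\varepsilon f(U)|+|E_\varepsilon\dot f(U)|\le Ce^{CQ}\Big(|Q-1|+\sum_k|V_k|^3\Big).
$$
The factor in parentheses has $L^2$ norm at most $C\delta$. Hölder's inequality, (A1) and (A9) now give $|E_\varepsilon F|\le C\delta$ and $|E_\varepsilon D_kF|\le Ca_k\delta$. Since $\sum_ka_k^2=1$, the proof is complete. $\square$

From now on we treat the two fitted models together. For the Cox model, put $b_0=\alpha\beta_0$ and $\bar X=X$. For the generalized linear model, put $b_0=(\mu_0,\alpha\beta_0')'$ and $\bar X=(1,X')'$, and pad $\Sigma$ with a zero row and column for the intercept. The index $j$ runs over $1,\dots,p$. Let $g=\nabla L(b_0)$ and $H=\nabla^2L(b_0)$, and write $H_j$ and $\Sigma_j$ for columns.

**LEMMA A3.** *For $q\ge2$, $\|g\|_{(q)}\le C\delta q^{1/2}$. There is a constant $w_0>0$ such that, if $q=3\log p\le c\delta^{-2}$, then for every $j$,*
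$$
\|g_j\|_{(q)}\le C\delta q^{1/2}(\omega+\delta q^{1/2}),\qquad \|H_j-w_0\Sigma_j\|_{(q)}\le C(\omega+\delta q^{1/2}).
$$

*Proof.* For the generalized linear model put $h(u)=m(u)-\dot\psi(\mu_0+\alpha u)$, and for the Cox model use (1). In both cases $h$ and its first six derivatives are bounded by $Ce^{C|u|}$. Moreover, $Eh(Z)=0$ and $E\dot h(Z)=E\{Zh(Z)\}=0$. Lemma A2 gives
$$
\|E\{\bar Xh(U)\}\|_{(q)}\le C\delta q^{1/2}.\tag{A11}
$$

Now let $q=3\log p$ and $J=E\{X_jh(U)\}$. Taking one more term in the Taylor expansion,
$$
D_kJ=a_kE\{X_jX_k\dot h(U)\}-\varepsilon_ka_k^2E\{X_jX_k^2\ddot h(U)\}+O(a_k^3).
$$
Regard the three terms as vectors indexed by $k$, and bound them in $\|\cdot\|_{(q)}$. By (A8), the first has norm at most $C\delta(\omega+\delta q^{1/2})$. By (A7), replacing the expectation in the second by $E\ddot h(Z)E(X_jX_k^2)$ costs at most $C\delta^2q^{1/2}$, and $\sum_ka_k^4\{E(X_jX_k^2)\}^2\le\delta^2\omega^2$. The third has norm at most $C\delta^2$. Applying (A6) to $J$ and $-J$ gives
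$$
\|J-E_\varepsilon J\|_{(q)}\le C\delta q^{1/2}(\omega+\delta q^{1/2}).
$$

For the mean, use (A10) with $i=4$ and expand $\Phi_h$ about 1:
$$
|E_\varepsilon J|\le C|E(X_jQ)|+CE\{|X_j|(Q-1)^2e^{CQ}\}+C\delta^2.
$$
The first term is at most $C\delta\omega$. By Hölder's inequality and (A1), the expectation in the second is at most
$$
\delta^{2-2/q}\big[E\{|X_j|^q(Q-1)^2e^{CqQ}\}\big]^{1/q}\le C\delta^2q^{1/2},
$$
because $\delta^{-2/q}\le p^{1/q}\le e$. Thus
$$
\|E\{X_jh(U)\}\|_{(q)}\le C\delta q^{1/2}(\omega+\delta q^{1/2}).\tag{A12}
$$

In the generalized linear model, $g=-E\{\bar Xh(U)\}$ and $H=E\{\bar X\bar X'w(U)\}$, where $w(u)=\ddot\psi(\mu_0+\alpha u)$. The claims follow from (A11), (A12) and Lemma A2 with $W=X_j$, taking $w_0=Ew(Z)$.

In the Cox model, put $\nu_\varepsilon(t)=E\phi_t(U)/E\kappa_t(U)$ and $M_t=E\{X\kappa_t(U)\}$. Differentiation gives
$$
g=-E\{Xh(U)\}+\int_0^\tau\{\nu_\varepsilon(t)-\nu(t)\}M_t\,dt,
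$$
$$
H=\int_0^\tau\nu_\varepsilon(t)\Big[E\{XX'\kappa_t(U)\}-\frac{M_tM_t'}{E\kappa_t(U)}\Big]dt.
$$
Conditions 6–7 give $E\kappa_t(U)\ge c$, uniformly in $t$ and the signs. Also $\nu_\varepsilon(t)$, $|M_t|$ and $|E\{X_jX\kappa_t(U)\}|$ are bounded. By (A7), both $\nu_\varepsilon(t)-\nu(t)$ and the $j$th coordinate of $M_t$ have $\|\cdot\|_{(2q)}$ norm at most $C\delta q^{1/2}$.

By the Minkowski and Cauchy–Schwarz inequalities, the integral in $g$ has $\|\cdot\|_{(q)}$ norm at most $C\delta q^{1/2}$, and its $j$th coordinate has norm at most $C\delta^2q$. Together with (A11) and (A12), this proves both bounds for $g$. In $H_j$, dropping the second term and replacing $\nu_\varepsilon$ by $\nu$ costs at most $C\delta q^{1/2}$. Then (A8) gives the last claim, with $w_0=\int_0^\tau E\phi_t(Z)\,dt>0$. $\square$

*Proof of Theorem 1 for both models.* We first show that, for $|b-b_0|\le1$ and unit vectors $u,v$,
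$$
v'\nabla^2L(b)v\ge c,\qquad|\nabla^3L(b)[u,v,v]|\le C.\tag{A13}
$$
Let $\mathcal E=\{|U|+|b'\bar X|\le B\}$. Every affine function $\xi$ of $X$ satisfies $E\xi^4\le C(E\xi^2)^2$. For a large constant $B$, it follows that $E(\xi^2I_{\mathcal E})\ge E\xi^2/2$.

In the generalized linear model, $\ddot\psi(b'\bar X)$ is at least $c$ on $\mathcal E$ and is bounded in $L^2$. With Condition 2, this gives (A13). In the Cox model, the derivatives in (A13) are integrals over $t$ of second and third central moments, against a measure of total mass between $c$ and 1. These moments are computed under the probability density proportional to $S_0(t,U)e^{b'X}$, relative to the law of $X$. That density is at least $c$ on $\mathcal E$ and is bounded in $L^2$, so (A13) holds again.

For $|v|\le1$, (A13) gives $L(b_0+v)-L(b_0)\ge c|v|^2/2-|g||v|$. If $|g|<c/2$, the convex function $L$ therefore has a unique minimizer $b_0+v^*$, with $|v^*|\le C|g|$. Lemma A3 and Markov's inequality give $|g|\le C\delta q^{1/2}$ outside a fraction $e^{-q}$ of the sign patterns. This proves (i).

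Expanding $\nabla_jL(b_0+v^*)=0$ and using (A13),
$$
w_0|(\Sigma v^*)_j|\le|g_j|+|H_j-w_0\Sigma_j|\,|v^*|+C|v^*|^2.
$$
Apply Lemma A3 and Markov's inequality with $q=3\log p$. The $2p+1$ exceptional sets together make up a fraction at most $(2p+1)p^{-3}\le1/p$. This proves (ii). $\square$

*Proof of Theorem 2 for both models.* We use the contraction and convexity arguments of van de Geer (2008), a third-derivative bound of the kind in Bach (2010) and Huang et al. (2013), and the restricted-solution argument of Wainwright (2009). Put $\eta_n=(\Lambda/n)^{1/2}$ and
$$
\mathcal D(v)=L_n(b_0+v)-L_n(b_0)-v'\nabla L_n(b_0)\ge0.
$$
Steps 1 and 2 hold conditionally on the signs, uniformly in them.

*Step 1: derivatives at $b_0$.* We show that
$$
\|\nabla L_n(b_0)-g\|_\infty=O_p(\eta_n),\qquad\max_{k,l}|\{\nabla^2L_n(b_0)-H\}_{kl}|=O_p(\eta_n).\tag{A14}
$$
Let $P_n$ be the empirical mean. Rosenthal's inequality with exponent $\Lambda$ gives $E\max_jP_nX_j^8\le C(1+\Lambda^5/n)=O(1)$. Let $W$ have bounded fourth moment, and let $\varphi$ range over the products of $W$ with at most two coordinates of $X$. Then $E\max_\varphi(P_n\varphi^2)^{1/2}=O(1)$, and symmetrization gives $\max_\varphi|(P_n-E)\varphi|=O_p(\eta_n)$. This proves (A14) for the generalized linear model.

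The same bound holds for $\varphi I(Y\ge t)$ uniformly in $t$, by Lévy's maximal inequality after ordering the observations by $Y$. For the Cox model take $W=e^{\alpha U}$. The denominators of the risk-set means and covariances have expectations at least $c$. We may therefore replace these means and covariances by their population values, with entrywise error $O_p(\eta_n)$. The population values have bounded entries, so Hoeffding's inequality handles the remaining averages over failure times. The term $P_n(\Delta X)$ is covered by $W=\Delta$.

*Step 2: curvature.* For any deterministic sequence $R>0$,
$$
\sup\{c|v|^2-\mathcal D(v):|v|\le1,\ \|v\|_1\le R\}=O_p(R\eta_n).\tag{A15}
$$
To prove this, put $\chi(x)=\min(x^2,1)$ and fix a large constant $B$. In the generalized linear model, Condition 2 gives
$$
\mathcal D(v)\ge cP_n\{I(|U|\le B)\chi(v'\bar X)\}.
$$

In the Cox model, let $\pi_{ik}$ be probability weights proportional to $I(Y_k\ge Y_i)e^{\alpha U_k}$, and let $x_i=\sum_k\pi_{ik}v'X_k$. Since $e^x\ge1+x+c\chi(x)$ and $\chi\le1$,
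$$
\mathcal D(v)=\frac1n\sum_i\Delta_i\log\sum_k\pi_{ik}e^{v'X_k-x_i}\ge\frac cn\sum_i\Delta_i\sum_k\pi_{ik}\chi(v'X_k-x_i).
$$
With probability tending to one, $P_n\Delta\ge c$ and $\pi_{ik}\ge cI_k/n$ for all $i,k$, where $I_k=I(Y_k=\tau,|U_k|\le B)$. Using $\chi(x-y)\le2\chi(x-z)+2\chi(y-z)$, we then obtain
$$
\mathcal D(v)\ge\frac cn\sum_{k\le n/2}I_{2k-1}I_{2k}\,\chi\{v'(X_{2k}-X_{2k-1})\}.
$$

In either model, the Paley–Zygmund inequality and the choice of $B$ show that the lower bound has mean at least $c|v|^2$ for $|v|\le1$. Since $\chi$ is Lipschitz and $\chi(0)=0$, symmetrization and contraction bound its expected largest deviation on $\|v\|_1\le R$ by $CR\eta_n$. This proves (A15).

Next, let $M=\max_{i,j}|X_{ij}|=O_p(\Lambda^{1/2})$. In both models, for all $b$ and $v$,
$$
|\nabla^3L_n(b)[e_j,v,v]|\le CM\,v'\nabla^2L_n(b)v,
$$
where $e_j$ is the $j$th coordinate vector. This follows from Condition 2 in one case and from the formula for a third central moment in the other. Integrating along the segment from $b_0$ to $b_0+v$ gives
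$$
|\nabla_jL_n(b_0+v)-\nabla_jL_n(b_0)-\{\nabla^2L_n(b_0)v\}_j|\le CM\mathcal D(v).\tag{A16}
$$

*Step 3: the lasso.* Let $\mathcal K$ be the convex set of $v$ for which the lasso criterion at $b_0+v$ is no larger than at $b_0$. By (A14) and $\eta_n=o(\lambda_0)$, with probability tending to one every $v\in\mathcal K$ satisfies
$$
\mathcal D(v)+\tfrac12\lambda_0\|v\|_1\le(|g|+Cs^{1/2}\lambda_0)|v|.\tag{A17}
$$
By Lemma A3, the factor in parentheses is at most $Ar$ with probability as close to one as we wish, for a large constant $A$.

On this event, suppose that $\mathcal K$ contains a point with $|v|=2Ar/c$, where $c$ is as in (A15). By (A17), that point has $\|v\|_1\le4A^2r^2/(c\lambda_0)$ and $c|v|^2-\mathcal D(v)\ge2A^2r^2/c$. By (A15), the probability that such a point exists tends to zero, since $r\to0$ and $\eta_n=o(\lambda_0)$. As $\mathcal K$ is convex and contains zero, we have, uniformly over $\mathcal K$,
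$$
|v|=O_p(r),\qquad\mathcal D(v)=O_p(r^2),\qquad\|v\|_1=O_p(r^2/\lambda_0).\tag{A18}
$$
In particular a minimizer exists with probability tending to one, and (i) follows.

*Step 4: the adaptive lasso.* The assumptions of (ii) give $\zeta^{1+\gamma}=o(r)$, so $\zeta\to0$ and $\delta^2\log p\to0$. Also $\lambda_0\le rs^{-1/2}\le r^2$. Combining Lemma A3, (A14) and (A16), we find that, uniformly over any set on which (A18) holds,
$$
\max_j|\nabla_jL_n(b_0+v)-w_0(\Sigma v)_j|=O_p\{r\Lambda^{1/2}(\omega+r\Lambda^{1/2})\}=O_p(s^{-1/2}\zeta).\tag{A19}
$$

At the lasso solution, $|\nabla_jL_n|\le\lambda_0$ for all $j$. By (A19) and Condition 5,
$$
\|\tilde\beta-\alpha\beta_0\|_\infty=O_p(s^{-1/2}\zeta).
$$
Let $\lambda_{1j}=\lambda_1|\tilde\beta_j|^{-\gamma}$. By Condition 4, $\max_{j\in\mathcal A}\lambda_{1j}\le C\lambda_0$ with probability tending to one. In addition,
$$
\max_{j\notin\mathcal A}\lambda_{1j}^{-1}=O_p(\lambda_1^{-1}s^{-\gamma/2}\zeta^\gamma).
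$$

Consider the adaptive lasso criterion restricted to $\beta_j=0$ for $j\notin\mathcal A$. On this subspace $\|v\|_1\le(s+1)^{1/2}|v|$, so its sublevel set at $b_0$ also satisfies (A17). The argument of Step 3 shows that restricted minimizers $\hat b=b_0+\hat v$ exist with probability tending to one and that all of them satisfy (A18), and hence (A19).

For $j\in\mathcal A$ we have $|\nabla_jL_n(\hat b)|\le C\lambda_0$. By (A19) and Condition 5, both $\|\hat v_{\mathcal A}\|_\infty$ and $\|\Sigma\hat v\|_\infty$ are $O_p(s^{-1/2}\zeta)$. The first bound shows that $\hat b$ has the signs of $\alpha\beta_0$ on $\mathcal A$. The second, together with (A19), gives
$$
\max_{j\notin\mathcal A}\frac{|\nabla_jL_n(\hat b)|}{\lambda_{1j}}=O_p\Big(\frac{\zeta^{1+\gamma}}{\lambda_1s^{(1+\gamma)/2}}\Big)=o_p(1).
$$
By convexity, the unrestricted criterion at any $b$ exceeds its value at $\hat b$ by at least $\sum_{j\notin\mathcal A}\{\lambda_{1j}-|\nabla_jL_n(\hat b)|\}|b_j|$. With probability tending to one, every unrestricted minimizer therefore vanishes outside $\mathcal A$ and is a restricted minimizer. This proves (ii), and completes the proof of Theorem 3 as well. $\square$

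## REFERENCES

AI, A., LAPANOWSKI, A., PLAN, Y. & VERSHYNIN, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.* **441**, 222–39.

BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384–414.

BOBKOV, S. G., CHISTYAKOV, G. P. & GÖTZE, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Prob.* **48**, 1202–19.

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. & MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Prob.* **33**, 514–60.

BUCHHOLZ, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* **319**, 1–16.

BÜHLMANN, P. & VAN DE GEER, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Statist.* **9**, 1449–73.

CANDÈS, E. J. & PLAN, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37**, 2145–77.

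DIACONIS, P. & FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

EATON, M. L. (1986). A characterization of spherical distributions. *J. Mult. Anal.* **20**, 272–6.

ERDOGDU, M. A., BAYATI, M. & DICKER, L. H. (2016). Scalable approximations for generalized linear problems. arXiv:1611.06686.

HALL, P. & LI, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867–89.

HUANG, J., SUN, T., YING, Z., YU, Y. & ZHANG, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–65.

KONG, S., YU, Z., ZHANG, X. & CHENG, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

KOSOROK, M. R., LEE, B. L. & FINE, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* **32**, 1448–91.

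LEEB, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41**, 464–83.

LI, K.-C. & DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

LU, W., GOLDBERG, Y. & FINE, J. P. (2012). On the robustness of the adaptive lasso to model misspecification. *Biometrika* **99**, 717–31.

NEYKOV, M., LIU, J. S. & CAI, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* **17**(87), 1–37.

PLAN, Y. & VERSHYNIN, R. (2016). The generalized lasso with non-linear observations. *IEEE Trans. Info. Theory* **62**, 1528–37.

RUSSO, D. & ZOU, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.* **51**, 1232–40.

STEINBERGER, L. & LEEB, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–91.

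VAN DE GEER, S. A. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* **36**, 614–45.

WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
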